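# A short proof of the FPTAS for decomposing an acyclic flow of bounded value into short paths

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider an integral flow in a directed acyclic graph with non-negative integer arc costs. The flow is to be split into unit paths so that the most expensive path is as cheap as possible. Hendel and Kubiak showed that this problem has a fully polynomial time approximation scheme when the value of the flow is at most a constant $k$, with running time $O(k^k n^{k+1}/\varepsilon^k)$ on $n$ nodes. We give a short proof based on one operation, the merging of two consecutive arcs at the source. The proof also lowers the running time to $O(3^k n^k/\varepsilon^{k-1})$.

## 1 Definitions and notation

Let $G$ be a directed acyclic graph on $n$ nodes, numbered in topological order, with parallel arcs allowed. Every arc $a$ has a cost $\lambda(a)\in\mathbb Z_{\ge0}$ and carries $f(a)\in\mathbb Z_{>0}$ units of a given $s$-$t$ flow of value $F$. A *decomposition* $D$ is a family of $F$ paths from $s$ to $t$ that uses each arc $a$ exactly $f(a)$ times. One always exists: follow the flow from $s$ to $t$, remove one unit along that path, and repeat.

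The cost $\lambda(P)$ of a path is the sum of its arc costs, and $\Lambda(D)=\max_{P\in D}\lambda(P)$. The *shortest longest path* problem SLP asks for a decomposition attaining $\mathrm{OPT}(G)=\min_D\Lambda(D)$. Its restriction to $F\le k$ is written $\mathrm{SLP}_{BFk}$. We let $\Delta$ be the largest cost of an $s$-$t$ path, and $W=\sum_a f(a)\lambda(a)$ the total cost of the flow. Running times count arithmetic operations at unit cost.

Hendel and Kubiak [5] proved that SLP is strongly NP-hard, and that it remains NP-hard for $F=2$. Their main algorithmic theorem [5, Theorem 5 and Remark 3] is a fully polynomial time approximation scheme (FPTAS) for $\mathrm{SLP}_{BFk}$ running in time $O(k^kn^{k+1}/\varepsilon^k)$. They obtain it by trimming the states of an $O(n\Delta^k)$ dynamic program. Pieńkosz and Kołtyś [8] give two further approximation algorithms for SLP.

Two neighbouring lines of work also lead to an FPTAS. The first is the min-max disjoint paths problem, which contains SLP once each arc is copied according to its flow. For a fixed number of paths in an acyclic graph, Li et al. [7] solve it in pseudo-polynomial time, and Fleischer et al. [4] obtain an FPTAS from the Perl–Shiloach construction with labelling and scaling. Bhaskar et al. [2] give a recent account. The second is scheduling with a conflict graph of bounded treewidth, studied by Bodlaender et al. [3]. Here the jobs are the arc copies, and two jobs conflict when their spans in the topological order overlap.

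Our proof uses none of these results. It reduces an instance to at most $k$ smaller instances of the same problem, all on the same graph. The tools are classical. Merging two consecutive arcs is known as *splitting off*, and Babenko and Karzanov [1, Section 5], among others, use it to decompose flows. Slivkins [10] exploits balanced degrees in acyclic graphs to find disjoint paths quickly. Discarding repeated cost vectors and rounding the input go back at least to Sahni [9] and Ibarra and Kim [6].

Section 2 contains the whole proof, and Section 3 compares it with the earlier ones.

## 2 Flows of bounded value

Our time bounds increase with $k$, and the case $F\le1$ is trivial, so we assume $F=k\ge2$. We replace every arc $a$ by $f(a)$ parallel copies, each with cost $\lambda(a)$ and unit flow. A decomposition is now a partition of the arcs into $k$ paths from $s$ to $t$. In particular, there are at most $k(n-1)$ arcs, and their costs sum to $W$.

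Exactly $k$ arcs leave $s$. We call them *source arcs*, and we call the others *inner arcs*.

### 2.1 Splitting off at the source

Let $H$ be an instance with unit flow on every arc, and let $b=v\to w$ be an inner arc whose tail $v$ is as small as possible. By flow conservation, some arc enters $v$. Every arc entering $v$ has a smaller tail than $b$, so it is a source arc. Thus **the arcs entering $v$ are all parallel**, and there are at most $k$ of them.

For such an arc $a$, let $H_a$ be obtained from $H$ by replacing $a$ and $b$ with a single arc $s\to w$ of cost $\lambda(a)+\lambda(b)$. This is again an acyclic instance with flow value $k$. It has the same total cost as $H$ and one inner arc fewer.

**Lemma 1.** $\mathrm{OPT}(H)=\min_a \mathrm{OPT}(H_a)$, *where $a$ ranges over the arcs entering $v$.*

*Proof.* In a decomposition of $H$, the arc $b$ is preceded on its path by some arc $a$ entering $v$. Merging the two gives a decomposition of $H_a$. Conversely, expanding the new arc turns any decomposition of any $H_a$ into one of $H$. Neither operation changes the cost of a path. ∎

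### 2.2 A pseudo-polynomial algorithm for $\mathrm{SLP}_{BFk}$

Let $b_1,\dots,b_m$ be the inner arcs of $G$, sorted by non-decreasing tail. Algorithm SPLIT applies Lemma 1 to each of them in turn.

1. Set $L_0=\{G\}$.
2. For $j=1,\dots,m$, let $L_j$ consist of all the instances $H_a$ formed from $H\in L_{j-1}$ with $b=b_j$. Keep only one copy of identical instances.
3. Choose an instance in $L_m$ whose largest arc cost is smallest, and expand its arcs back into paths of $G$.

An instance in $L_m$ has no inner arcs. It therefore consists of $k$ parallel arcs from $s$ to $t$, and its optimum is its largest arc cost. By Lemma 1, $\min_{H\in L_j}\mathrm{OPT}(H)$ does not depend on $j$. Hence SPLIT returns an optimal decomposition.

**Lemma 2.** *The instances in $L_j$ differ only in the costs of their $k$ source arcs, and*
$$|L_j|\le M:=\min\left\{\binom{W+k-1}{k-1},\ (\Delta+1)^{k-1}\right\}.$$

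*Proof.* At each step the possible choices of $a$ are parallel, so they all produce the same graph apart from its costs. By induction, all instances in $L_j$ have the same graph. Its inner arcs are $b_{j+1},\dots,b_m$, with their original costs.

An instance is thus determined by its $k$ source costs. These are non-negative integers with the fixed sum $W-\sum_{i>j}\lambda(b_i)\le W$, which gives the first bound. Each is at most $\Delta$, being the cost of an initial part of an $s$-$t$ path of $G$, and any $k-1$ of them determine the last. This gives the second bound. ∎

We store an instance as the vector of its source costs, sorted by head and then by cost. For step 3, we also record the pair $(H,a)$ that produced it. One round of step 2 creates at most $kM$ vectors, in time $O(k)$ each. A radix sort removes repetitions in time $O(k(kM+\Delta))$, which is $O(k^2M)$ because $\Delta\le W$ and $k\ge2$ imply $\Delta<M$. There are fewer than $kn$ rounds, so we have proved:

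**Theorem 1.** *SPLIT solves $\mathrm{SLP}_{BFk}$ in time $O(k^3nM)$. For fixed $k$, this is $O(n(\Delta+1)^{k-1})$.*

As an example with $k=3$, take two arcs $s\to u$ of costs 1 and 4, one arc $s\to v$ of cost 2, and the four inner arcs of Table 1. The vector $(2,6,9)$ arises twice in the last round and is kept once. The optimum is 7.

| $j$ | $b_j$ | $\lambda(b_j)$ | heads of the source arcs | $L_j$ |
|---|---|---|---|---|
| 0 | | | $u,u,v$ | (1,4,2) |
| 1 | $u\to v$ | 3 | $u,v,v$ | (4,2,4), (1,2,7) |
| 2 | $u\to t$ | 5 | $v,v,t$ | (2,4,9), (2,7,6) |
| 3 | $v\to t$ | 0 | $v,t,t$ | (4,2,9), (2,4,9), (7,2,6), (2,6,7) |
| 4 | $v\to t$ | 2 | $t,t,t$ | (2,6,9), (4,4,9), (4,6,7) |

Table 1: A run of SPLIT

### 2.3 An FPTAS for $\mathrm{SLP}_{BFk}$

Let $0<\varepsilon\le1$. If $W=0$, every decomposition is optimal. Otherwise put
$$\delta=\frac{\varepsilon W}{k(n-1)},\qquad \lambda'(a)=\left\lfloor \frac{\lambda(a)}{\delta}\right\rfloor,$$
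and let $D$ be the decomposition returned by SPLIT for the costs $\lambda'$. Primes refer to these rounded costs.

Let $D^*$ be optimal for $\lambda$. Its $k$ path costs sum to $W$, so $W/k\le\mathrm{OPT}(G)$. Since a path has at most $n-1$ arcs and $D$ is optimal for $\lambda'$,
$$\Lambda(D)\le\delta\Lambda'(D)+(n-1)\delta\le\delta\Lambda'(D^*)+\frac{\varepsilon W}{k}\le(1+\varepsilon)\,\mathrm{OPT}(G).$$

For the running time, we have $W'\le W/\delta=k(n-1)/\varepsilon$. Hence $W'+k-1\le kn/\varepsilon$, and
$$M'\le\frac{(kn/\varepsilon)^{k-1}}{(k-1)!}=\frac{k^k}{k!}\left(\frac n\varepsilon\right)^{k-1}\le e^k\left(\frac n\varepsilon\right)^{k-1}.$$
As $k^3e^k=O(3^k)$, Theorem 1 gives the main result.

**Theorem 2.** *Given an integral flow of value at most $k$ in an acyclic graph with $n$ nodes and non-negative integer costs, and given $0<\varepsilon\le1$, one can find a decomposition $D$ with $\Lambda(D)\le(1+\varepsilon)\,\mathrm{OPT}(G)$ in time $O(3^kn^k/\varepsilon^{k-1})$. In particular, $\mathrm{SLP}_{BFk}$ has an FPTAS for every constant $k$.*

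**Remark 1.** The implied constant does not depend on $k$. Since $3^k=O(k^k)$, Theorem 2 implies the bound $O(k^kn^{k+1}/\varepsilon^k)$ of [5], including its dependence on $k$, and saves a factor $n/\varepsilon$. In the same way, Theorem 1 saves a factor $\Delta$ over [5, Theorem 4] for fixed $k$.

## 3 Conclusion and perspectives

Table 2 compares the proof with the two closest earlier ones.

| | Hendel and Kubiak [5] | Through disjoint paths [4] | This paper |
|---|---|---|---|
| Auxiliary structure | four arc sets and an arc ordering for each node | a graph on $k$-tuples of nodes | none |
| Subproblem | costs of $k$ partial paths across a cut | a tuple of nodes with a cost label | a smaller instance of SLP |
| Step | assign the outgoing arcs of a node by a permutation | advance one path of the tuple | merge two arcs |
| Correctness rests on | states representing partial decompositions | auxiliary paths representing disjoint paths | Lemma 1 |

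Table 2: Summary

Any FPTAS contains a pseudo-polynomial exact algorithm, obtained by taking $\varepsilon<1/W$, so no proof can avoid that part of the work. Our cost vectors hold the same kind of data as the states of [5]. The simplification is that each vector describes a complete instance of the original problem. No partial solutions need to be defined or kept consistent, and correctness follows by undoing one merge. The count follows from the fact that the competing arcs are parallel. Finally, we round the input once, where [5] rounds at every transition, so the exact algorithm is used unchanged.

The parallelism of the arcs entering $v$ comes from acyclicity. The proof therefore leaves untouched the question, raised in [5], of flows that contain cycles.
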